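# Approximate Casimir functions and the minimax rate for the kernel learning of Lie–Poisson systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax exponent is determined for the recovery, modulo polynomial Casimir functions, of a Hamiltonian in the Gaussian reproducing kernel Hilbert space from $N$ noisy observations of its Lie–Poisson vector field. The vector field can always be learned at the rate $N^{-1/2+o(1)}$. For the Hamiltonian the exponent is $1/(2+4\tau)$, where $\tau\in[0,\infty]$ is an invariant of the Lie algebra that measures its approximate Casimirs. This exponent is attained, with no source condition, by the kernel estimator of Hu, Ortega, and Yin. It is shown that $\tau=0$ for every algebraic Lie algebra with finitely generated semi-invariants, and that neither hypothesis can be dropped. In a four-dimensional family, the rate depends explicitly on the irrationality exponent of a structure constant. For a twelve-dimensional nilpotent Lie algebra with integer structure constants, the exponent is exactly $1/6$.

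## 1 Introduction

The vector field of a Poisson system determines its Hamiltonian only up to a Casimir function. It is natural to hope that this is the whole price of degeneracy, so that, once Casimirs are factored out, the Hamiltonian is as easy to estimate as its vector field. This is true on a symplectic vector space, where one simply integrates. This paper asks whether it is true for Lie–Poisson systems. The possible obstruction is an *approximate Casimir*: a function that generates almost no motion and yet is far from every Casimir.

The question comes from the work of Hu, Ortega, and Yin [8], who extended their structure-preserving kernel ridge regression [9] to Poisson manifolds. They showed that the ridge term selects a unique Hamiltonian, orthogonal to the Casimirs in the reproducing kernel Hilbert space (RKHS). In their experiments with the Gaussian kernel on the rigid body and the underwater vehicle, the learned and true Hamiltonians are compared modulo Casimirs.

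After optimizing the regularization, the rate of [8] in the RKHS norm is $N^{-\gamma/(2\gamma+3)}$ under a source condition of order $\gamma<1$. It improves to $N^{-\gamma/(2\gamma+2)}$ under a further coercivity hypothesis. The latter rate has since been obtained for trajectory data on symplectic vector spaces, again under a source condition [7]. The inference of the Lie–Poisson structure itself is studied in [4]. A source condition requires the unknown Hamiltonian to have small components along the functions that generate little motion, so it excludes the difficulty considered here. We use uniform norms, which are weaker than the RKHS norm, and obtain matching upper and lower exponents over the whole unit ball of the RKHS.

Several ideas below have earlier sources. Almost parametric rates for Gaussian kernels are known in ordinary regression [17], and the reduction of a minimax problem to a modulus of continuity goes back to Donoho and Liu [3]. In normal form theory, Jordan blocks are known to cause factorial divergence [2, 18], and Gevrey classes are a standard way to measure divergence [15]. Neeman [12] related non-algebraic holomorphic functions to Hilbert's fourteenth problem. Our nilpotent example is suggested by moduli spaces of connections, which carry monodromy functions but may have no nonconstant regular functions [1]. To our knowledge, Theorems 3.3, 4.4, 5.1, and 5.2 are new.

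**Main Results.** Let $\mathfrak g$ be a non-abelian real Lie algebra, and let $\mathcal H_K$ be the RKHS of the kernel $K(x,y)=\exp(-|x-y|^2/\eta^2)$ on $\mathfrak g^*=\mathbb R^d$. The data are pairs $(\mathbf Z^{(i)},\mathbf X^{(i)})$ with

$$\mathbf X^{(i)}=X_H(\mathbf Z^{(i)})+\boldsymbol\varepsilon^{(i)},\qquad i=1,\dots,N,\qquad \|H\|_{\mathcal H_K}\le1 .$$

We use the estimator of [8] with regularization parameter $1/N$:

$$\widehat h_N=\mathop{\arg\min}_{h\in\mathcal H_K}\ \frac1N\sum_{i=1}^N\big|X_h(\mathbf Z^{(i)})-\mathbf X^{(i)}\big|^2+\frac1N\|h\|_{\mathcal H_K}^2. \tag{1.1}$$

The paper is organized as follows.

1. Section 2 sets up the problem and explains why the error has to be measured modulo Casimirs even when $\mathcal H_K$ contains none.
2. Section 3 defines the *Gevrey index* $\tau(\mathfrak g)$. It vanishes when $\mathfrak g$ is algebraic and its semi-invariants are finitely generated (Theorem 3.3).
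3. Section 4 proves that the minimax exponent is $1/(2+4\tau(\mathfrak g))$ and that (1.1) attains it (Theorem 4.4). This holds on the complex unit polydisc for every $\mathfrak g$, and on every real cube when the Casimirs are finitely generated.
4. Section 5 computes the exponent in examples. It is $1/2$ for the two Lie algebras used in [8]. In a solvable family it is a nowhere continuous function of the parameter and vanishes at Liouville numbers (Theorem 5.1). For a nilpotent Lie algebra it is $1/6$ (Theorem 5.2).

## 2 Preliminaries on Lie–Poisson systems and Gaussian kernels

Throughout, $C>1$ denotes a constant that may change from line to line. It may depend on the fixed data, but not on degrees, on $N$, or on the function being estimated.

### 2.1 Lie–Poisson systems and polynomial norms

The coordinates of $\mathfrak g^*$ satisfy $\{x_i,x_j\}=\sum_l c_{ij}^lx_l$. The Hamiltonian vector field of $h$ is

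$$X_h=(\xi_1h,\dots,\xi_dh),\qquad \xi_ih:=\{x_i,h\}.$$

The $\xi_i$ are linear vector fields that generate the coadjoint action. In particular, $h\mapsto X_h$ preserves degrees. A **Casimir** is a function with $X_h=0$.

Let $\mathcal P_k$ be the space of real homogeneous polynomials of degree $k$, let $\mathcal C_k\subset\mathcal P_k$ consist of the Casimirs, and put $\mathcal C=\bigoplus_k\mathcal C_k$. We write $\|\cdot\|$ for the supremum norm on the closed unit polydisc $\mathbb D\subset\mathbb C^d$, and $\operatorname{dist}$ for the associated distance. Taking real parts of coefficients does not increase this norm, so we may pass to complex coefficients when convenient.

**Lemma 2.1 (Comparison of norms).** *On polynomials of degree at most $k$, with $k\ge1$, the following norms differ by factors of at most $C^k$: the supremum on a fixed real cube, the supremum on a fixed complex ball or polydisc, the $L^2$ norm on a fixed real cube, and the $\ell^1$ norm of the coefficients.*

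*Proof.* An affine change of variables changes the coefficient norm by at most $C^k$, so we may center and rescale the set. The coefficient norm dominates the others. Conversely, use Cauchy's inequalities in the complex case. In the real case, expand in products of Legendre polynomials, whose coefficients grow at most exponentially. ∎

### 2.2 The Gaussian RKHS

The functions

$$e_\alpha(x)=\big((2/\eta^2)^{|\alpha|}/\alpha!\big)^{1/2}x^\alpha e^{-\rho(x)},\qquad \rho(x)=\eta^{-2}\textstyle\sum_ix_i^2,$$

form an orthonormal basis of $\mathcal H_K$ [10]. Nonzero polynomials do not belong to $\mathcal H_K$. We bring them into it with the multipliers

$$\chi_m=e^{-\rho}\sum_{j<m}\rho^j/j!,\qquad m\ge1 .$$

**Lemma 2.2.** *Let $k,m,n\ge1$.*

**(i)** *Every $f\in\mathcal H_K$ is entire, and its homogeneous Taylor components satisfy $\|f_k\|\le C^kk^{-k/2}\|f\|_{\mathcal H_K}$. On a fixed bounded subset of $\mathbb C^d$, the tail $\sum_{k>n}f_k$ and its first derivatives are bounded by $C^nn^{-n/2}\|f\|_{\mathcal H_K}$.*

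**(ii)** *On such a set, $\chi_m-1$ and its first derivatives are bounded by $C^mm^{-m}$.*

**(iii)** *For $p\in\mathcal P_k$ we have $\|p\chi_m\|_{\mathcal H_K}\le C^{k+m}k^{k/2}\|p\|$. Moreover, $\|\chi_m\|_{\mathcal H_K}\le Cm^{d/4}$.*

*Proof.* The Cauchy–Schwarz inequality gives $|f(z)|\le e^{2|z|^2/\eta^2}\|f\|_{\mathcal H_K}$ on $\mathbb C^d$. Cauchy's inequality on $\sqrt k\,\mathbb D$ bounds $f_k$, and summation bounds the tail. Part (ii) follows from $|\chi_m-1|\le e^{2|\rho|}|\rho|^m/m!$.

For (iii), expand in the basis $e_\alpha$. The norm of $e^{-\rho}p\rho^j/j!$ is at most $C^{k+j}\|p\|\sqrt{(k+2j)!}/j!$, and $(k+2j)!\le3^{k+2j}k!\,j!^2$. Summing over $j<m$ proves the first bound. For the second,

$$\|\chi_m\|_{\mathcal H_K}^2=\sum_{|\alpha|<m}\prod_i4^{-\alpha_i}\binom{2\alpha_i}{\alpha_i}\le\Big(\sum_{j<m}4^{-j}\binom{2j}{j}\Big)^d\le Cm^{d/2}.\qquad∎$$

### 2.3 The learning problem

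**Assumption 2.3.** The $\mathbf Z^{(i)}$ are independent, with a compactly supported law $\mu$ that dominates a positive multiple of Lebesgue measure on some cube. The $\boldsymbol\varepsilon^{(i)}$ are independent of each other and of the $\mathbf Z^{(i)}$, with law $\mathcal N(0,\sigma^2I_d)$ and $\sigma>0$.

This assumption is in force throughout. Let $\Omega$ be a closed real cube or the polydisc $\mathbb D$. The **error modulo Casimirs** is the seminorm

$$\ell_\Omega(f)=\inf_{\psi\in\mathcal C}\ \sup_\Omega|f-\psi| .$$

It vanishes on all entire Casimirs, since their Taylor components are Casimirs. On a real cube it also vanishes on continuous functions of polynomial Casimirs, which are the corrections used in [8]. Other smooth Casimirs are not factored out.

**Definition 2.4.** The **minimax exponent** $\beta(\mathfrak g,\Omega)$ is the supremum of the numbers $\beta\ge0$ such that

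$$\inf_{\widetilde h}\ \sup_{\|H\|_{\mathcal H_K}\le1}\mathbb E\,\ell_\Omega(\widetilde h-H)=O(N^{-\beta}),$$

where the infimum runs over all estimators with values in the continuous functions on $\Omega$.

Our lower bounds use Le Cam's two-point method. Let $\ell$ be a seminorm, and suppose that $\|h\|_{\mathcal H_K}\le1$ and $|X_h|\le N^{-1/2}$ on $\operatorname{supp}\mu$. The laws $\mathbb P_0,\mathbb P_h$ of the data then have Kullback–Leibler divergence $\mathrm{KL}\le1/(2\sigma^2)$. Since $\int\min(d\mathbb P_0,d\mathbb P_h)\ge\frac12e^{-\mathrm{KL}}$ [16, Lemma 2.6], the triangle inequality gives, for every estimator,

$$\max_{H\in\{0,h\}}\mathbb E\,\ell(\widetilde h-H)\ge\tfrac14e^{-1/(2\sigma^2)}\ell(h). \tag{2.1}$$

The next result shows why Casimirs outside the RKHS must also be factored out.

**Proposition 2.5.** *If $\mathfrak g$ is not a compact Lie algebra, then $\mathcal H_K$ contains no nonzero Casimir, so $X_H$ determines $H$. Nevertheless, the minimax risk for estimating $H(0)$ is at least $C^{-1}(\log N)^{-d/4}$ for large $N$.*

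*Proof.* Functions in $\mathcal H_K$ vanish at infinity on $\mathbb R^d$. If $f\in\mathcal H_K$ is a nonzero Casimir, some set $\{|f|>\epsilon\}$ is therefore nonempty, open, bounded, and coadjoint invariant. It contains a basis, so the coadjoint group is bounded and $\mathfrak g$ is compact. For the second claim, apply (2.1) and Lemma 2.2 with $\ell(f)=|f(0)|$, $h=\chi_m/\|\chi_m\|_{\mathcal H_K}$, and $m=\lceil\log N\rceil$. ∎

## 3 Approximate Casimir functions and the Gevrey index

**Definition 3.1 (Gevrey index).** For $k\ge1$, put

$$\kappa_k=\max_{p\in\mathcal P_k\setminus\mathcal C_k}\frac{\operatorname{dist}(p,\mathcal C_k)}{\|X_p\|},\qquad \tau(\mathfrak g)=\limsup_{k\to\infty}\frac{\log\kappa_k}{k\log k}.$$

Lemma 2.1 shows that $\kappa_k\ge C^{-k}$, so $\tau\in[0,\infty]$. It also shows that $\tau$ does not depend on the basis of $\mathfrak g$. The name reflects the following reformulation: $\tau$ is the infimum of the $t\ge0$ such that every convergent vector field with a formal Hamiltonian has one whose components satisfy $\|h_k\|=O(C^kk!^t)$.

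Our criterion for $\tau=0$ rests on the following inequality, proved in Appendix A.1.

**Proposition 3.2 (Distance to an algebra of first integrals).** *Let $\mathcal A=\bigoplus_k\mathcal A_k$ be the algebra of complex polynomials annihilated by a family of linear vector fields, and suppose that it is finitely generated. Let $u_1,\dots,u_q$ be a maximal algebraically independent family of homogeneous elements of $\mathcal A$, and put $du=du_1\wedge\dots\wedge du_q$. Then every homogeneous polynomial $p$ of degree $k\ge1$ satisfies*

$$\operatorname{dist}(p,\mathcal A_k)\le C^k\|dp\wedge du\| .$$

We call $\mathfrak g$ **algebraic** if the complex span of the $\xi_i$ is the Lie algebra of a connected algebraic group $G\subset GL_d(\mathbb C)$. A **semi-invariant** is a complex polynomial that is a common eigenvector of the $\xi_i$.

**Theorem 3.3 (Algebraic Lie algebras).** *If $\mathfrak g$ is algebraic and the algebra spanned by its semi-invariants is finitely generated, then $\kappa_k\le C^k$. In particular, $\tau(\mathfrak g)=0$, and every convergent vector field at $0\in\mathfrak g^*$ with a formal Hamiltonian has a convergent one.*

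*Proof.* By the Levi decomposition, $G=TG_1$, where $T$ is a torus and $G_1$ is the connected normal subgroup generated by the unipotent radical and a maximal connected semisimple subgroup. The group $G_1$ has no nontrivial characters. Its algebra of invariants $\mathcal A$ therefore contains all semi-invariants. It is also spanned by them, since it decomposes into weight spaces for $T$. Thus $\mathcal A$ is finitely generated.

The numerator and denominator of a $G_1$-invariant rational function in lowest terms are invariant, again because there are no characters. Rosenlicht's theorem [13] says that the transcendence degree of the field of invariants is the codimension of a general orbit. Hence, on a small ball around a general point, the Lie algebra of $G_1$ spans the tangent spaces of the level sets of $u=(u_1,\dots,u_q)$. On this ball, $|dp\wedge du|\le C|X_p|$.

For $p\in\mathcal P_k$, Lemma 2.1 and Proposition 3.2 now give $a\in\mathcal A_k$ with $\|p-a\|\le C^k\|X_p\|$. It follows that $\|X_a\|\le C^k\|X_p\|$.

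Let $\bar a$ be the average of $a$ over the maximal compact subgroup $T_c$ of $T$. It is invariant under $T$ and $G_1$, so it is a Casimir. Every element of $T_c$ is $\exp\xi$ with $\xi$ in a fixed bounded subset of its Lie algebra, and

$$a\circ\exp\xi-a=\int_0^1(\xi a)\circ\exp(s\xi)\,ds .$$

Therefore $\|a-\bar a\|\le C^k\|X_a\|$, and $\|p-\bar a\|\le C^k\|X_p\|$. ∎

The same inequality shows that approximate Casimirs can be detected on real domains.

**Proposition 3.4.** *For $p\in\mathcal P_k$ we have $\ell_{\mathbb D}(p)=\operatorname{dist}(p,\mathcal C_k)$. If $\mathcal C$ is finitely generated and $\Omega$ is a real cube, then $\ell_\Omega(p)\ge C^{-k}\operatorname{dist}(p,\mathcal C_k)$.*

*Proof.* The first claim holds because taking a homogeneous component does not increase $\|\cdot\|$. For the second, subtract a nearest Casimir and normalize, so that $\|p\|=\operatorname{dist}(p,\mathcal C_k)=1$.

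Apply Proposition 3.2 to $\mathcal C\otimes\mathbb C$, with real $u_i$. Each coefficient of $dp\wedge du$ is $\zeta p$ for a fixed real polynomial vector field $\zeta$. This field annihilates $\mathcal C$, whose elements are algebraic over the $u_i$. For $x$ in a smaller concentric cube and $0<s\le s_0$, its flow $\phi_s(x)$ stays in $\Omega$. Thus $|p(\phi_s(x))-p(x)|\le2\ell_\Omega(p)$, and Taylor's formula gives $|\zeta p(x)|\le2\ell_\Omega(p)/s+C^ks$. By Lemma 2.1 and Proposition 3.2,

$$1\le C_1^k\big(\ell_\Omega(p)/s+s\big)$$

for a constant $C_1\ge\max(1,1/s_0)$. Taking $s=\frac12C_1^{-k}$ gives $\ell_\Omega(p)\ge\frac14C_1^{-2k}$. ∎

## 4 Minimax error analysis

In this section, $n$ is the least positive integer with $n^n\ge N$. Then $n=O(\log N/\log\log N)$, so $C^n=N^{o(1)}$. For a vector field $Y$, write $|Y|_N^2=\frac1N\sum_i|Y(\mathbf Z^{(i)})|^2$.

**Lemma 4.1.** *Let $\|H\|_{\mathcal H_K}\le1$, $f=\widehat h_N-H$, and $W=\big(N|X_f|_N^2+\|f\|_{\mathcal H_K}^2\big)^{1/2}$.*

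**(i)** *We have $\mathbb E[W^2\mid\mathbf Z^{(1)},\dots,\mathbf Z^{(N)}]\le C^n$.*

**(ii)** *There is an event $\mathcal E$, depending only on the $\mathbf Z^{(i)}$, with $\mathbb P(\mathcal E^c)\le C^n\exp(-NC^{-n})$, on which every polynomial vector field of degree at most $n$ satisfies $\|Y\|\le C^n|Y|_N$.*

*Proof.* Define $S:\mathcal H_K\to\mathbb R^{dN}$ by $Sh=(X_h(\mathbf Z^{(i)}))_i$, and put $T=S^*S$. The normal equation of (1.1) gives $f=(T+I)^{-1}(S^*\boldsymbol\varepsilon-H)$. Since $W^2=\langle(T+I)f,f\rangle_{\mathcal H_K}$, its conditional expectation is at most

$$1+\sigma^2\operatorname{Tr}\big(T(T+I)^{-1}\big)\le1+\sigma^2\sum_\alpha\min\{1,|Se_\alpha|^2\}.$$

There are at most $C^n$ terms with $|\alpha|\le n$. The other terms satisfy $|Se_\alpha|^2\le NC^{|\alpha|}|\alpha|^{-|\alpha|}$, so their sum is at most $NC^nn^{-n}\le C^n$. This proves (i).

For (ii), take an $L^2(\mu)$-orthonormal basis of the polynomials of degree at most $n$. It has $M\le C^n$ elements, each bounded by $C^n$ on $\operatorname{supp}\mu$ by Lemma 2.1. Let $\mathcal E$ be the event that every entry of its empirical Gram matrix is within $1/(2M)$ of its mean. Hoeffding's inequality and a union bound give the stated probability. On $\mathcal E$ we have $\|Y\|_{L^2(\mu)}^2\le2|Y|_N^2$, and Lemma 2.1 concludes the proof. ∎

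**Proposition 4.2 (Upper bounds).** *For every $\mathfrak g$ and $\Omega$, uniformly over $\|H\|_{\mathcal H_K}\le1$,*

$$\mathbb E\sup_\Omega|X_{\widehat h_N}-X_H|\le N^{-1/2+o(1)}.$$

*If $t\ge0$ and $\kappa_k\le C^kk^{tk}$ for all $k$, then also*

$$\mathbb E\,\ell_\Omega(\widehat h_N-H)\le N^{-1/(2+4t)+o(1)}.$$

*Proof.* Work first on $\mathcal E$. By Lemma 2.2(i), the tail $\sum_{k>n}f_k$ and its Hamiltonian vector field are bounded by $C^nN^{-1/2}W$ on $\Omega\cup\operatorname{supp}\mu$. Since $|X_f|_N\le N^{-1/2}W$, Lemma 4.1(ii) gives a bound of the same form for the vector field of $\sum_{k\le n}f_k$. The map $h\mapsto X_h$ preserves degrees, so

$$\|X_{f_k}\|\le C^nN^{-1/2}W,\qquad k\le n .$$

Summing yields $\sup_\Omega|X_f|\le C^nN^{-1/2}W$.

For $1\le k\le n$, we can bound $\operatorname{dist}(f_k,\mathcal C_k)$ either by $\kappa_k\|X_{f_k}\|$ or by $\|f_k\|$. Hence

$$\operatorname{dist}(f_k,\mathcal C_k)\le C^nW\min\{k^{tk}N^{-1/2},\,k^{-k/2}\}\le C^nWN^{-1/(2+4t)}.$$

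The last step uses the geometric mean with weights $1/(1+2t)$ and $2t/(1+2t)$. The constant $f_0$ is a Casimir, so summing gives $\ell_\Omega(f)\le C^nWN^{-1/(2+4t)}$.

Outside $\mathcal E$, both errors are at most $CW$. Taking expectations and using Lemma 4.1 proves the two bounds. ∎

**Proposition 4.3 (Lower bound).** *Let $t>0$. Suppose that for infinitely many $k$ there is $p_k\in\mathcal P_k$ with*

$$\|p_k\|\le C^k,\qquad \ell_\Omega(p_k)\ge C^{-k},\qquad \|X_{p_k}\|\le C^kk^{-tk}.$$

*Then $\beta(\mathfrak g,\Omega)\le1/(2+4t)$.*

*Proof.* Put $m=\lceil t\rceil k$ and $h=C_1^{-k}k^{-k/2}p_k\chi_m$. By Lemma 2.2(iii), we can fix $C_1$ so that $\|h\|_{\mathcal H_K}\le1$. By Lemma 2.2(ii), $p_k(\chi_m-1)$ and its first derivatives are at most $C^kk^{-tk}$ on $\Omega\cup\operatorname{supp}\mu$. Thus, for large $k$,

$$\ell_\Omega(h)\ge C^{-k}k^{-k/2},\qquad \sup_{\operatorname{supp}\mu}|X_h|\le\epsilon_k:=C^kk^{-(t+1/2)k}.$$

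Apply (2.1) with $N=\lfloor\epsilon_k^{-2}\rfloor$. Since $\log N\sim(1+2t)k\log k$, the minimax risk is at least $N^{-1/(2+4t)-o(1)}$ along this sequence of sample sizes. ∎

**Theorem 4.4 (The minimax exponent).** *Let $\mathfrak g$ be any non-abelian real Lie algebra. Suppose that $\Omega=\mathbb D$, or that $\Omega$ is a real cube and $\mathcal C$ is finitely generated. Then*

$$\beta(\mathfrak g,\Omega)=\frac1{2+4\tau(\mathfrak g)},$$

*with $1/\infty=0$. The estimator (1.1) has risk $O(N^{-\beta})$ for every $0<\beta<\beta(\mathfrak g,\Omega)$.*

*Proof.* Proposition 4.2 applies to every finite $t>\tau$, which gives the claim about (1.1) and the inequality $\beta(\mathfrak g,\Omega)\ge1/(2+4\tau)$.

If $0<t<\tau$, then $\kappa_k\ge k^{tk}$ for infinitely many $k$. Choose a maximizer $p_k$ in Definition 3.1 with $\|p_k\|=\operatorname{dist}(p_k,\mathcal C_k)=1$. By Proposition 3.4, it satisfies the hypotheses of Proposition 4.3. Now let $t$ increase to $\tau$.

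If $\tau=0$, choose $h_0\in\mathcal H_K$ with $X_{h_0}\ne0$. One of the functions $e^{-\rho},x_ie^{-\rho}$ will do, since $\mathfrak g$ is not abelian. Uniform limits of Casimirs are constant along the flow lines of the $\xi_i$ in $\Omega$, so $\ell_\Omega(h_0)>0$. Applying (2.1) to a small constant multiple of $N^{-1/2}h_0$ gives $\beta(\mathfrak g,\Omega)\le1/2$. ∎

## 5 Test examples

### 5.1 The rigid body and the underwater vehicle

Reductive, perfect, and nilpotent Lie algebras are algebraic, and their semi-invariants are Casimirs. By Theorems 3.3 and 4.4, their exponent is $1/2$ whenever $\mathcal C$ is finitely generated. For reductive Lie algebras this always holds, by Hilbert's theorem.

For the rigid body one can also identify the Casimir that the estimator drops. Rotations act unitarily on $\mathcal H_K$, so the spherical mean $h\mapsto\bar h$ is the orthogonal projection onto its Casimirs. Thus $\widehat h_N$ has zero spherical means. Since $|f-\bar f|\le2\ell_\Omega(f)$ on a centered ball inside $\Omega$, the estimator converges to $H-\bar H$ at the rate $N^{-1/2+o(1)}$.

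The Hamiltonian $\frac12\Pi^\top\mathbb I^{-1}\Pi$ used in [8], with $\mathbb I=\operatorname{diag}(1,10,0.1)$, lies outside $\mathcal H_K$. Its spherical mean is nevertheless exactly the correction found there by trial and error:

$$\tfrac16\operatorname{Tr}(\mathbb I^{-1})\,|\Pi|^2=1.85\,|\Pi|^2 .$$

The underwater vehicle algebra $\mathfrak{so}(3)\ltimes(\mathbb R^3\oplus\mathbb R^3)$ is perfect. A polynomial Casimir $\psi(\Pi,Q,\Gamma)$ satisfies $Q\times\nabla_\Pi\psi=\Gamma\times\nabla_\Pi\psi=0$, so it does not depend on $\Pi$. The remaining equations say that it is rotation invariant. Hence $\mathcal C=\mathbb R[|Q|^2,Q\cdot\Gamma,|\Gamma|^2]$, and the exponent is $1/2$. (The three further functions listed as Casimirs in [8] depend on $\Pi$ and must be omitted.) By Proposition 2.5, the additive constant cannot be learned at any polynomial rate.

### 5.2 A solvable family

For $\theta>0$, let $\mathfrak r_\theta$ be the four-dimensional Lie algebra whose nonzero brackets are

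$$\{x_0,x_1\}=x_1,\qquad\{x_0,x_2\}=x_1+x_2,\qquad\{x_0,x_3\}=-\theta x_3 .$$

The **irrationality exponent** $\omega(\theta)$ is the supremum of the $\omega$ for which $0<|\theta-a/b|<b^{-\omega}$ has infinitely many solutions in positive integers. It equals $1$ for rationals, $2$ for almost every number and for every algebraic irrational [14], and $\infty$ for Liouville numbers.

**Theorem 5.1 (A Diophantine learning rate).** *For every $\theta>0$ and every $\Omega$,*

$$\tau(\mathfrak r_\theta)=\frac{\theta\,\omega(\theta)}{1+\theta},\qquad \beta(\mathfrak r_\theta,\Omega)=\frac{1+\theta}{2+2\theta+4\theta\,\omega(\theta)} .$$

*Proof.* Since $\xi_1=-x_1\partial_0$, setting $x_0=0$ changes $p$ by at most $\|X_p\|$ and does not increase $\|X_p\|$. We may therefore restrict to polynomials in $x_1,x_2,x_3$, for which $\xi_0p$ is the only component of $X_p$.

In degree $k$, these polynomials split into the spaces spanned by $x_1^{a-i}x_2^ix_3^b$, $0\le i\le a$, with $a+b=k$. On such a space,

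$$\xi_0=\delta+x_1\partial_2,\qquad\delta=a-\theta b .$$

Use the $\ell^1$ norm of the coefficients. If $\delta=0$, the kernel is spanned by $x_1^ax_3^b$, and the distance from $p$ to it is at most the norm of $\xi_0p$. If $\delta\ne0$, then $\xi_0^{-1}=\sum_i(-x_1\partial_2)^i\delta^{-i-1}$. Its norm is attained at $x_2^ax_3^b$ and equals

$$\frac{a!}{|\delta|^{a+1}}\sum_{j=0}^a\frac{|\delta|^j}{j!}.$$

The sum lies between $1$ and $C^k$. Consequently $\mathcal C$ has at most one generator and, up to factors $C^{\pm k}$, $\kappa_k$ is the largest of $1$ and the numbers $a!\,|\delta|^{-a-1}$ with $a+b=k$ and $\delta\ne0$.

Pairs with $|\delta|\ge\epsilon k$, where $0<\epsilon<1$, contribute at most $\epsilon^{-k-1}$. Only sequences with $a/b\to\theta$ can therefore contribute to $\tau$. Along them, $a/k\to\theta/(1+\theta)$ and $\log a!=(a+1)\log b+O(k)$, so

$$\frac{\log(a!\,|\delta|^{-a-1})}{k\log k}=\Big(\frac\theta{1+\theta}+o(1)\Big)\frac{\log|\theta-a/b|^{-1}}{\log b}+o(1).$$

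The upper limit of the last quotient is $\omega(\theta)$. Theorem 4.4 gives the value of $\beta$. ∎

The semi-invariants of $\mathfrak r_\theta$ span $\mathbb C[x_1,x_3]$. Algebraicity therefore cannot be dropped from Theorem 3.3.

### 5.3 A nilpotent Lie algebra

Let $V\cong\mathbb R^{10}$ consist of the quadruples $(s,a,b,c)$, where $s$ is a scalar and $a,b,c$ are polynomials in $z$ of degrees at most $2,3,1$, with coefficients $a_i,b_i,c_i$. The additive group of polynomials $t=t_0+t_1z$ acts linearly by

$$(s,a,b,c)\longmapsto(s,\ a+tc,\ b-2ta-t^2c+sz^2t',\ c). \tag{5.1}$$

Its commuting generators are

$$\begin{aligned}\zeta_0&=c_0\partial_{a_0}+c_1\partial_{a_1}-2(a_0\partial_{b_0}+a_1\partial_{b_1}+a_2\partial_{b_2}),\\ \zeta_1&=c_0\partial_{a_1}+c_1\partial_{a_2}-2(a_0\partial_{b_1}+a_1\partial_{b_2}+a_2\partial_{b_3})+s\,\partial_{b_2}.\end{aligned}$$

Adjoin coordinates $m_0,m_1$. Set $\{m_i,f\}=\zeta_if$ for linear functions $f$ on $V$, and let all other brackets of coordinates vanish. This defines a twelve-dimensional, three-step nilpotent Lie algebra $\mathfrak n$ with integer structure constants.

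**Theorem 5.2 (A nilpotent Lie algebra with a slow rate).** *We have $\tau(\mathfrak n)=1$, and $\beta(\mathfrak n,\Omega)=1/6$ for both $\Omega=\mathbb D$ and $\Omega=[-1,1]^{12}$.*

Give the variables $c_i$ weight $1$, the $b_i$ weight $-1$, and $s,a_i$ weight $0$. Both $\zeta_i$ raise weights by one, so the weight components of an invariant are invariant. Write $a^2+bc=\sum_{i=0}^4\Delta_iz^i$. Under (5.1), this polynomial changes by $st_1z^2c$. Hence

$$\mathcal B=\mathbb C[s,\Delta_0,\Delta_1,I,\Delta_4],\qquad I:=\Delta_3-sa_2,$$

consists of invariants. The following is proved in Appendix A.2.

**Proposition 5.3.** *The polynomial Casimirs of $\mathfrak n$ are the invariants of (5.1), and those of weight zero belong to $\mathcal B$. Moreover, $\kappa_k\le C^kk^k$.*

*Proof of Theorem 5.2.* Propositions 5.3 and 4.2 give $\tau\le1$ and $\beta\ge1/6$. To construct approximate Casimirs, observe that (5.1) is the effect of the substitution $\Psi\mapsto\left(\begin{smallmatrix}1&t\\0&1\end{smallmatrix}\right)\Psi$ on the equation

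$$sz^2\Psi'=\begin{pmatrix}a&b\\c&-a\end{pmatrix}\Psi .$$

For $s\ne0$, the trace $F$ of its monodromy around $|z|=1$ is therefore invariant. Picard iteration gives

$$F=\sum_{j\ge0}s^{-j}F_j(a,b,c),\qquad\|F_j\|\le2C^j/j!,$$

with $F_j$ homogeneous of degree $j$. The $F_j$ are real, because complex conjugation reverses the loop and a matrix in $SL_2$ has the same trace as its inverse.

Put $p_k=\sum_{j\le k}s^{k-j}F_j\in\mathcal P_k$. Comparing powers of $s$ in $\zeta_0F=\zeta_1F=0$ gives

$$\zeta_0p_k=0,\qquad\zeta_1p_k=(\zeta_1-s\partial_{b_2})F_k .$$

Thus $\|p_k\|\le C$ and $\|X_{p_k}\|\le C^kk^{-k}$.

Consider the points $v_0=(1,0,0,0)$ and $v_1=(1,z/2,0,0)$, with $m_0=m_1=0$. Both lie in $\Omega$. Polynomials of nonzero weight vanish at both, and each generator of $\mathcal B$ takes the same value at both. By Proposition 5.3, no polynomial Casimir separates them.

The monodromy, however, is the identity at $v_0$ and minus the identity at $v_1$. Hence $p_k(v_0)-p_k(v_1)\to4$, and $\ell_\Omega(p_k)\ge1$ for large $k$. It follows that $\tau\ge1$, and Proposition 4.3 gives $\beta\le1/6$. ∎

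**Remark 5.4.** Since $\mathfrak n$ is algebraic, Theorems 3.3 and 5.2 imply that the invariants of (5.1) are not finitely generated. Such counterexamples to Hilbert's fourteenth problem go back to Nagata [11], and one for the two-dimensional additive group appears in [6]. We claim no novelty for their existence. The point here is that a failure of finite generation can change a statistical rate.

## 6 Conclusion

Factoring out Casimirs does not always remove the ill-posedness caused by a degenerate Poisson tensor. For the Gaussian kernel on the dual of a Lie algebra, what remains is measured by the Gevrey index. The estimator (1.1) attains the resulting exponent with a regularization parameter that does not depend on the Lie algebra.

| Lie algebra | Algebraic | Semi-invariants finitely generated | $\tau$ | Minimax exponent |
|---|---|---|---|---|
| Reductive; underwater vehicle | yes | yes | $0$ | $1/2$ |
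| $\mathfrak r_1$ | no | yes | $1/2$ | $1/4$ |
| $\mathfrak r_{\sqrt2}$ | no | yes | $4-2\sqrt2$ | $1/(18-8\sqrt2)$ |
| $\mathfrak r_\theta$, $\theta$ Liouville | no | yes | $\infty$ | $0$ |
| $\mathfrak n$ | yes | no | $1$ | $1/6$ |

Two questions are left open. When $\mathcal C$ is not finitely generated, we have proved in general only $\beta\ge1/(2+4\tau)$ on real cubes. We also do not know whether $\tau$ is finite for every Lie algebra with rational structure constants.

## A Appendices

### A.1 The proof of Proposition 3.2

If $q=0$, the claim follows from Euler's identity, so let $q\ge1$. Call a quantity *small* if it is bounded by $C^k\|dp\wedge du\|$. By Lemma 2.1, a polynomial of degree $O(k)$ that is small on one fixed ball is small on every fixed bounded set. All geometric choices below are independent of $p$ and $k$.

Let $\mathbb F$ be the fraction field of $\mathcal A$. Clearly $\mathcal A=\mathbb F\cap\mathbb C[x]$, so $\mathcal A$ is normal. A rational function algebraic over $\mathbb F$ is annihilated by the given vector fields. Its product with a suitable nonzero element of $\mathcal A$ is integral over $\mathcal A$, hence is a polynomial, and hence lies in $\mathcal A$. Thus $\mathbb F$ is algebraically closed in $\mathbb C(x)$. By Bertini's theorem, the general fiber of

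$$\pi:\mathbb C^d\to Y=\operatorname{Spec}\mathcal A$$

is irreducible.

**Step 1: Approximation by a rational first integral.** Let $U=\{du\ne0\}$, and take $x^*\in U$ with $u(x^*)\ne0$. By Euler's identity, $x^*\notin\ker Du(x^*)$. Choose a linear complement $L$ of this kernel that contains $x^*$. Then $L\to Y$ is dominant and generically finite, say of degree $e$.

Choose a nonzero homogeneous $w\in\mathcal A$ of positive degree such that all the functions $wx_i|_L$ are integral over $\mathcal A$. Then $w^kp|_L$ is integral as well. By normality,

$$a:=e^{-1}\operatorname{Tr}_{\mathbb C(L)/\mathbb F}(w^kp|_L)$$

lies in $\mathcal A$. It is homogeneous of degree $k(1+\deg w)$. Near a general point $x^0$,

$$a(x)=\frac{w(x)^k}{e}\sum_{i=1}^ep(y_i(x)),$$

where the holomorphic maps $y_i$ enumerate $L\cap\pi^{-1}(\pi(x))$.

The set $U\cap\pi^{-1}(\pi(x^0))$ is a connected manifold containing $x^0$ and all the $y_i(x^0)$. Join these points by paths in it. Since $u$ is a submersion on $U$, every nearby $x$ is joined to $y_i(x)$ by a path of bounded length that lies in a level set of $u$ and in a fixed compact subset of $U$. Along such a path the derivative of $p$ is at most $C|dp\wedge du|$. Hence

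$$a-w^kp\quad\text{is small.} \tag{A.1}$$

**Step 2: The polar part is small.** Complete $v_1=w$ to a homogeneous system of parameters $v_1,\dots,v_q$ of $\mathcal A$. Put $P=\mathbb C[v_1,\dots,v_q]$, and let $\nu:Y\to\mathbb C^q$ be the associated finite map. A normal domain finite over $P$ is a reflexive $P$-module. Dualizing a graded presentation of $\operatorname{Hom}_P(\mathcal A,P)$ therefore gives an exact sequence

$$0\longrightarrow\mathcal A\xrightarrow{\ \Phi\ }P^{r_1}\xrightarrow{\ M\ }P^{r_2},$$

which is graded after shifting the degrees of the summands. Write

$$\Phi(a)=v_1^kb+R,\qquad\deg_{v_1}R<k .$$

We claim that $R$ is small.

Every irreducible component $Z$ of $\{w=0\}\subset Y$ is dominated by a component $Z'$ of $\{w=0\}\subset\mathbb C^d$. Otherwise, some $g\in\mathcal A$ would vanish on the latter hypersurface but not on $Z$. The Nullstellensatz would then give $g^m/w\in\mathbb F\cap\mathbb C[x]=\mathcal A$ for some $m$, forcing $g$ to vanish on $Z$.

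Choose a general point $v^0\in\{v_1=0\}$. Each $y\in\nu^{-1}(v^0)$ is a general point of some $Z$, and is a smooth point of $Y$ by normality. It has a preimage $x\in Z'$ at which the reduced hypersurface $\{w=0\}$ is smooth and $Z'\to Z$ is a submersion.

Take a $q$-dimensional germ of a submanifold $\Sigma$ through $x$, transverse to $Z'$, such that $\Sigma\cap Z'\to Z$ is a local isomorphism. Then $x$ is isolated in $\Sigma\cap\pi^{-1}(y)$. After shrinking, $\Sigma$ is therefore a finite branched cover of a neighborhood of $y$.

Average (A.1) over the fibers of these covers, one for each $y$. For a sufficiently small polydisc $D$ centered at $v^0$, we obtain

$$a=w^kg_1+g_2\quad\text{on }\nu^{-1}(D),$$

with $g_1,g_2$ holomorphic and $g_2$ small.

Since $\nu$ is finite, $\mathcal O(\nu^{-1}(D))=\mathcal A\otimes_P\mathcal O(D)$, and $\Phi$ extends $\mathcal O(D)$-linearly to this space. The extension is continuous for compact convergence. Indeed, generators of $\mathcal A$ present the space as a Fréchet quotient of a finite free $\mathcal O(D)$-module, on which $\Phi$ is given by a polynomial matrix.

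Now $\Phi(a)=v_1^k\Phi(g_1)+\Phi(g_2)$, so $R$ is the Taylor polynomial of $\Phi(g_2)$ of degree less than $k$ in $v_1$. Cauchy's inequalities show that $R$ is small near $v^0$. It is a polynomial of degree $O(k)$, which proves the claim.

**Step 3: Removal of the pole.** We have $v_1^kMb=-MR$, so $Mb$ has small coefficients. By Cartan's closure theorem [5], the map $M:\mathcal O(\mathbb C^q)^{r_1}\to\mathcal O(\mathbb C^q)^{r_2}$ has closed range. By the open mapping theorem, each element of the range has a preimage whose supremum on the unit polydisc is at most $C$ times the supremum of that element on a fixed larger polydisc.

Apply this to $Mb$ and take the appropriate graded component. We obtain a small $b'$ of the same degree as $b$ with $Mb'=Mb$. Thus $b-b'=\Phi(a')$ for some $a'\in\mathcal A_k$, and

$$\Phi(a-w^ka')=R+v_1^kb'$$

is small.

The injective map $\Phi$ has a left inverse over $\mathbb C(v_1,\dots,v_q)$. Hence there are fixed $\phi_i\in\mathbb F$ with $g=\sum_i\phi_i\Phi_i(g)$ for all $g\in\mathcal A$. Choose a closed ball in $\mathbb C^d$ on which the $\phi_i$ are holomorphic and $w$ does not vanish. On it $a-w^ka'$ is small, and by (A.1) so is $p-a'$. Lemma 2.1 concludes the proof. ∎

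### A.2 The proof of Proposition 5.3

Let $p\in\mathcal P_k$. Since $\{a_0,p\}=-c_0\partial_{m_0}p$ and $\{a_2,p\}=-c_1\partial_{m_1}p$, setting $m_0=m_1=0$ changes $p$ by at most $2\|X_p\|$ and does not increase $\|X_p\|$. In particular, the Casimirs are the invariants of (5.1).

There are at most $2k+1$ weight components, so we may assume that $p$ is a polynomial on $V$ of pure weight $w$, with $|w|\le k$. Put $\varepsilon=\|X_p\|$. We work over $\mathbb C$.

**Step 1: Invariants in two charts.** The functions

$$x=c_0/c_1,\qquad y=a_0x^{-1}-a_1+a_2x,\qquad E=\Delta_2-sa_2x$$

are invariant, of weight zero, and of degrees $0,1,2$. Evaluating $a^2+bc$ at the root $z=-x$ of $c$ gives

$$y^2=E+\Delta_0x^{-2}-\Delta_1x^{-1}-Ix+\Delta_4x^2. \tag{A.2}$$

On $\{c_1\ne0\}$, a unique group element moves each point to the slice $a_1=a_2=0$, and this element is a regular function of the point. On the slice, $a_0=xy$ and

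$$\Delta_4=c_1b_3,\quad I=c_1(b_2+xb_3),\quad E=c_1(b_1+xb_2),\quad\Delta_1=c_1(b_0+xb_1).$$

The invariants of weight zero in this chart therefore form the ring $\mathcal B[x,E,xy]$.

On $\{c_0\ne0\}$, use the slice $a_0=a_1=0$. There $a_2=y/x$, and the functions $\Delta_0$, $\Delta_1$, $E+sy$, $I+sy/x$ determine the $c_0b_i$ by a similar triangular system with coefficients in $\mathbb C[x^{-1}]$. The corresponding ring is $\mathcal B[x^{-1},E+sy,y/x]$.

By counting dimensions, $s,\Delta_0,\Delta_1,I,\Delta_4,x,y$ are algebraically independent. By (A.2), the ring $\mathcal B[x^{\pm1},y]$ has the $\mathcal B$-basis $x^iE^j,\ x^iyE^j$, with $i\in\mathbb Z$ and $j\ge0$. Define

$$\begin{aligned}\mathcal M_+&=\operatorname{span}_{\mathcal B}\{x^iE^j\ (i\ge0),\ \ x^iyE^j\ (i\ge1)\},\\ \mathcal M_-&=\operatorname{span}_{\mathcal B}\{x^iE^j\ (i\le w),\ \ x^iyE^j\ (i\le w-1)\}.\end{aligned}$$

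Let $\partial$ and $\Theta$ be the $\mathcal B$-linear maps that replace $E^j$ in each basis element by $jE^{j-1}$ and by $(E+sy)^j$, respectively. Thus

$$\Theta=\sum_{l\ge0}\frac{(sy)^l}{l!}\,\partial^l .$$

By (A.2), the invariants of weight $w$ in the two charts are $c_1^w\mathcal M_+$ and $c_1^w\Theta\mathcal M_-$. An element of both is regular outside the codimension two set $\{c=0\}$, so it is a polynomial invariant.

**Step 2: A weighted norm.** Put $r=1/(100k)$. Expand elements of $\mathcal B[x^{\pm1},y]$ in the above basis, and expand their coefficients in monomials in the five generators of $\mathcal B$. Let $|\cdot|_r$ be the resulting $\ell^1$ norm, in which a monomial containing $s^l$ has norm $r^l$.

By (A.2), multiplication by $y$ has norm at most $5$. In degrees at most $2k$, the map $\partial$ has norm at most $k$. In these degrees, $\Theta-1$ therefore has norm at most $e^{1/20}-1<1/10$.

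Let $c_1^wf_+$ and $c_1^w\Theta f_-$, with $f_\pm\in\mathcal M_\pm$, be the invariants that agree with $p$ on the two slices. The $f_\pm$ have degree $k-w\le2k$ and involve only exponents of size $O(k)$. Integrating along the group orbits shows that each of these invariants differs from $p$ by at most $C^k\varepsilon$ on a fixed compact subset of its chart.

The image of a ball in $\{c_0c_1\ne0\}$ under $(s,\Delta_0,\Delta_1,I,\Delta_4,x,y)$ contains a ball. After clearing a power of $x$, Lemma 2.1 and (A.2) give

$$|g|_r\le C^k\varepsilon,\qquad g:=f_+-\Theta f_- .$$

**Step 3: Gluing.** We claim that subtracting a homogeneous polynomial invariant from $p$, which changes neither $\varepsilon$ nor $g$, achieves

$$|f_+|_r\le 2|g|_r/r. \tag{A.3}$$

*Case $w\ge1$.* Every basis element belongs to $\mathcal M_+$ or to $\mathcal M_-$. Hence $(h_+,h_-)\mapsto h_+-h_-$ has a $\mathcal B$-linear right inverse of norm one for the sum norm. A Neumann series gives $h_\pm\in\mathcal M_\pm$ of degree $k-w$ with $h_+-\Theta h_-=g$ and $|h_+|_r\le2|g|_r$. The series terminates, because $\Theta-1$ preserves degrees and raises the order in $s$. Now subtract the polynomial invariant $c_1^w(f_+-h_+)=c_1^w\Theta(f_--h_-)$.

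*Case $w\le-1$.* No basis element belongs to both modules. Thus

$$|f_+|_r+|f_-|_r=|f_+-f_-|_r\le|g|_r+\tfrac1{10}|f_-|_r ,$$

and there is nothing to subtract.

*Case $w=0$.* The elements $E^j$ belong to both modules, and the elements $yE^j$ belong to neither. Write $f_-=\phi+h$, where $\phi\in\mathcal B[E]$ and $h$ involves only negative powers of $x$. After subtracting an element of $\mathcal B$ from $p$, we may assume that $\phi$ has no constant term in $E$. Then $|\phi|_r\le|\partial\phi|_r$, and

$$g=(f_+-\phi)-h-sy\,\partial\phi-R,\qquad R=(\Theta-1)h+\sum_{l\ge2}\frac{(sy)^l}{l!}\,\partial^l\phi .$$

The bounds of Step 2 give $|R|_r\le\frac12(|h|_r+r|\partial\phi|_r)$. The first three terms of $g$ involve disjoint sets of monomials, so

$$|f_+-\phi|_r+|h|_r+r|\partial\phi|_r\le2|g|_r .$$

This proves (A.3). Taking $\varepsilon=0$ also shows that every invariant of weight zero lies in $\mathcal B$.

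**Step 4: Conclusion.** Choose a fixed small ball $B$ in the variables $(a,b,c)$, centered at $a=b=0$, $(c_0,c_1)=(1/2,1)$. On $\{|s|\le r\}\times B$, the functions $\Delta_0,\Delta_1,I,\Delta_4,x,y,E$ have modulus at most one. Since $f_+$ involves no negative power of $x$, it is bounded there by $|f_+|_r$.

By Step 2 and (A.3), the corrected polynomial $p$ is at most $C^k\varepsilon$ on this set. It has degree at most $k$ in $s$, so enlarging the disc $|s|\le r$ to the unit disc costs a factor of at most $r^{-k}=(100k)^k$. Lemma 2.1 now gives $\|p\|\le C^kk^k\varepsilon$. ∎
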